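# The Inverse Scale Space Flow Can Double the Barron Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse scale space flow and the Bregman iterations search for the representation of a function with the smallest Barron norm. Their iterates are known to exceed that norm by at most a factor 5. This paper determines the optimal factor. For the flow it is 2, and no smaller constant is possible even for ReLU networks with one input. With measurement noise of size $\delta$ and stopping at residual $\tau\delta$, the optimal factor is $2\tau/(\tau-1)$. The noiseless example survives sampling bias and discretisation of the parameter space. For the $k$-th Bregman iterate, the optimal factor is exactly $1+\cos^k(\pi/k)$ when the step sizes are arbitrary, and $2-\pi^2/\ln k+O(\ln^{-2}k)$ when they are constant.

**keywords:** Barron Space, Inverse Scale Space, Bregman Iterations, Lower Bounds, Discrepancy Principle

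## 1 Introduction

A common way to obtain a sparse shallow neural network is to keep its Barron norm small. If the norm is added to the loss as a penalty, the result never has a larger norm than an exact fit, but its weights are shrunk. Bregman iterations and their continuous limit, the inverse scale space flow, avoid this shrinkage. Heeringa, Roith, Brune and Burger (2023) formulated the flow on Barron space and proved convergence rates for the loss and the Bregman distance.

In practice the flow is stopped at a finite time, and with noisy data it has to be. What matters then is the norm of an intermediate network, which controls its Lipschitz constant and its approximation by narrow networks. We ask how far this norm can rise above that of the target.

### 1.1 Related work

Heeringa et al. (2023) describe Bregman iterations as a 5-approximation algorithm for the minimal norm problem. The bound they derive for the norm along the flow grows linearly in time. The constant 5 goes back to Osher et al. (2005), and the survey of Benning and Burger (2018) records a constant $5/2$ for the limit of the iterates. For a fixed problem, the regulariser converges to its optimal value (Frick & Scherzer, 2010), also under the discrepancy principle as the noise vanishes (Frick et al., 2011).

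The last two works view the method as a proximal point algorithm for the dual problem, following Rockafellar (1976) and Güler (1991). We do the same, and the upper bound 2 then takes only a few lines. The substance of this paper lies in the lower bounds and in the dependence on $k$, for which we know of no earlier results.

The flow is due to Burger et al. (2006). For finitely many neurons it is piecewise constant in time (Burger et al., 2013), and it also describes the training of diagonal linear networks from small initialisation (Pesme & Flammarion, 2023; Berthier & Pillaud-Vivien, 2026).

Our first example uses the link between univariate ReLU networks and linear splines (Savarese et al., 2019). Our second builds a convex problem around a prescribed trajectory, as is done in performance estimation (Taylor et al., 2017). Spirals appear as extremal descent curves in Manselli and Pucci (1991), and Jeong and Hong (2026) use a slowly turning planar gradient to study a different question about gradient descent.

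### 1.2 Our contribution

Let $J$ encode the Barron norm, let $\mu_t$ be the flow, and let $\mu^\dagger$ be the best fit with the smallest $J$. We determine the worst case of $J(\mu_t)/J(\mu^\dagger)$ in four settings.

1. **Ideal case (Section 3).** The supremum is 2, already for ReLU networks on $[0,1]$ with all neurons available.
2. **Noisy case (Section 4).** For the network returned by the discrepancy principle with parameter $\tau>1$, the supremum is $2\tau/(\tau-1)$. For $\tau=1$ it is infinite.
3. **Biased sampling and discretised parameters (Section 5).** The supremum remains 2 for smooth densities, for empirical measures and for fine grids of neurons.
4. **Discretised time (Section 6).** After $k$ Bregman iterations the supremum is $1+\cos^k(\pi/k)$ for arbitrary steps, and $2-\pi^2/\ln k+O(\ln^{-2}k)$ for constant steps.

### 1.3 Background information

#### 1.3.1 Barron spaces

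Let $\rho$ be a probability measure on $\mathbb R^d$ with finite second moment, $\sigma$ a Lipschitz activation, $\Omega\subset\mathbb R^{d+1}$ compact, and $V:\Omega\to(0,\infty)$ continuous. For $\mu\in\mathcal M(\Omega)$ and $f,r\in L^2(\rho)$, put

$$K\mu(x)=\int_\Omega\sigma(a^\top x+b)\,d\mu(a,b),\qquad L_\rho r(a,b)=\int r(x)\,\sigma(a^\top x+b)\,d\rho(x),$$

$$J(\mu)=\int_\Omega V\,d|\mu|,\qquad \mathcal R_f(\mu)=\tfrac12\|K\mu-f\|^2_{L^2(\rho)}.$$

We assume that $\mathcal R_f$ has a minimiser and write $\mu^\dagger$ for one with the smallest $J$. Our upper bounds hold in this generality.

Our examples lie in the *ReLU setting*

$$\sigma(s)=\max(s,0),\qquad \Omega=\mathbb S_d:=\{(a,b):\|a\|_1+|b|=1\},\qquad V=1 .$$

By homogeneity, this covers every ReLU neuron and gives the Barron norm of E et al. (2022). The weight $1+\|a\|_1+|b|$ is constant on $\mathbb S_d$, so using it instead leaves all ratios unchanged. For $d=1$ the choice of norm on $a$ plays no role.

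#### 1.3.2 Bregman iterations

Starting from $\mu_0=0$ and $p_0=0$, the Bregman iterations with step sizes $\lambda_k>0$ are

$$\mu_k\in\operatorname*{arg\,min}_\mu\ J(\mu)-\langle p_{k-1},\mu\rangle+\lambda_k\mathcal R_f(\mu),\qquad p_k=p_{k-1}+\lambda_kL_\rho(f-K\mu_k).\tag{1.1}$$

The inverse scale space flow is

$$\mu_t\in\operatorname*{arg\,min}_{\mu\in\partial J^*(p_t)}\mathcal R_f(\mu),\qquad \partial_tp_t=L_\rho(f-K\mu_t),\qquad p_0=0.\tag{1.2}$$

Since $L_\rho(f-K\mu^\dagger)=0$, neither changes when $f$ is replaced by $K\mu^\dagger$. For noiseless data we therefore assume $f=K\mu^\dagger$.

### 1.4 Notation and definitions

Unless stated otherwise, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\rho)$. We write $s^\pm=\max(\pm s,0)$. For a continuous piecewise linear function $U$ on $\mathbb R$, the *kink* $\Delta U(z)$ is its right slope minus its left slope at $z$, and $\|\Delta U\|_1=\sum_z|\Delta U(z)|$.

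Multiplying $\rho$ by $c>0$ turns $\mu_t$ into $\mu_{ct}$ and multiplies all $L^2$ norms by $\sqrt c$. We may thus construct examples with a finite measure $\rho$ and normalise it afterwards.

## 2 Inverse scale space flow in the dual variable

This section rewrites (1.1) and (1.2) in $L^2(\rho)$ and collects the estimates used later. Here $f\in L^2(\rho)$ is arbitrary.

### 2.1 Existence

Let $\mathcal C=\{r\in L^2(\rho):|L_\rho r|\le V\}$, and let $\mathcal N(r)$ be the normal cone of $\mathcal C$ at $r$. Then

$$\langle r,K\mu\rangle\le J(\mu)\qquad\text{for all } r\in\mathcal C \text{ and all }\mu,\tag{2.1}$$

with equality exactly when $\mu\in\partial J^*(L_\rho r)$. The functional $J^*$ is the indicator of $\{|p|\le V\}\subset C(\Omega)$, which is continuous at $0$. The chain rule for subdifferentials therefore gives $\mathcal N(r)=K\partial J^*(L_\rho r)$. As in Heeringa et al. (2023), the flow comes from the following result on maximal monotone operators.

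**Proposition 2.1** (Brezis, 1973, Theorem 3.1). *There is a unique Lipschitz curve $r:[0,\infty)\to\mathcal C$ with $r_0=0$ and $\partial_tr_t\in f-\mathcal N(r_t)$ almost everywhere. Its right derivative $v_t$ exists for every $t$ and is the element of least norm in $f-\mathcal N(r_t)$. Moreover, $v_t$ is right continuous and $\|v_t\|$ is non-increasing.*

The solutions of (1.2) are given by $p_t=L_\rho r_t$ and any $\mu_t$ with

$$K\mu_t=f-v_t,\qquad J(\mu_t)=\langle r_t,K\mu_t\rangle.\tag{2.2}$$

Likewise, (1.1) says that $r_k=r_{k-1}+\lambda_kv_k$ lies in $\mathcal C$ and that (2.2) holds with $t=k$. Then $r_k$ is the projection of $r_{k-1}+\lambda_kf$ onto $\mathcal C$, so it is unique.

By (2.1) and (2.2), $J(\mu_t)$ is the smallest cost of any measure representing $K\mu_t$ in $L^2(\rho)$. A large value is therefore a property of the learned function, and no reparametrisation removes it.

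### 2.2 Basic estimates

**Lemma 2.2.** *Let $G_t=\langle r_t,f\rangle$. For the flow and for the iterations, for all times or indices $s,t$ and every $\mu$,*

$$J(\mu_t)=G_t-\langle r_t,v_t\rangle,\tag{2.3}$$

$$G_t-G_s\le\langle v_s,r_t-r_s\rangle,\tag{2.4}$$

$$G_t\le J(\mu)+\|f-K\mu\|\,\|r_t\|.\tag{2.5}$$

*For the flow we also have $\langle v_t,K\mu_t\rangle=0$ and*

$$G_t=\int_0^t\|v_s\|^2ds,\qquad J(\mu_t)\le 2G_t.\tag{2.6}$$

*Proof.* Equation (2.3) is (2.2). Inequality (2.4) restates $\langle r_t-r_s,K\mu_s\rangle\le0$, and (2.5) follows from (2.1).

For the flow, $K\mu_t$ is the projection of $f$ onto the cone $\mathcal N(r_t)$, so it is orthogonal to $v_t$. Hence $\langle v_t,f\rangle=\|v_t\|^2$, which gives the formula for $G_t$. Since $\|v_s\|$ is non-increasing,

$$-\langle r_t,v_t\rangle\le\int_0^t\|v_s\|\|v_t\|\,ds\le G_t.\qquad\square$$

The next lemma lets us locate the flow by writing down an approximate solution.

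**Lemma 2.3.** *Let $\tilde r:[0,T]\to\mathcal C$ be Lipschitz and let $\tilde u_t\in\mathcal N(\tilde r_t)$ be piecewise constant. Then*

$$\|r_t-\tilde r_t\|\le\|\tilde r_0\|+\int_0^t\|\partial_s\tilde r_s-(f-\tilde u_s)\|\,ds .$$

*Proof.* Monotonicity of $\mathcal N$ gives $\frac12\partial_t\|r_t-\tilde r_t\|^2\le\|r_t-\tilde r_t\|\,\|\partial_t\tilde r_t-(f-\tilde u_t)\|$ almost everywhere. Integrating yields the claim. $\square$

## 3 Idealized setting

In this section we show that the flow can nearly double the Barron norm, and cannot do more.

**Theorem 3.1** (Ideal case). *For every $t>0$,*

$$J(\mu_t)\le2J(\mu^\dagger),\qquad \frac1t\int_0^tJ(\mu_s)\,ds\le J(\mu^\dagger).$$

*Conversely, let $\kappa<2$. In the ReLU setting with $d=1$, there are a finitely supported $\rho$ on $[0,1]$ and a finite network $f=K\mu^\star$ such that $J(\mu_t)>\kappa J(\mu^\star)$ for some $t$. In particular, the constant 2 is optimal.*

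The first bound follows from (2.5) and (2.6). The second follows by integrating (2.3), because $\int_0^t\langle r_s,v_s\rangle ds=\frac12\|r_t\|^2\ge0$. For the converse, take $\mu^\star=\mu^h+\mu^g$ in the next proposition, with $A>\kappa$ and $m$ large.

**Proposition 3.2.** *For each $A\in(1,2)$ there is an $\ell\in\mathbb N$ with the following property. For every $m\in\mathbb N$ and $n=m+\ell$, there are a finitely supported finite measure $\rho$ on $[0,1]$ and finite ReLU networks $h=K\mu^h$ and $g=K\mu^g$ with*

$$J(\mu^h)\le8,\qquad J(\mu^g)\le2n+3,\qquad\|g\|^2\le2n+1,$$

*such that the flow for $f=h+g$ has a time $t$ with*

$$J(\mu_t)>2Am,\qquad\|r_t\|^2\le2n+1 .$$

We first describe the idea. The function $g$ is close to a sawtooth with $n$ teeth of height 1, and its zeros carry a very large mass. A zigzag with one kink per tooth must pass through these zeros, so it acts as a chain of levers in which each tooth fixes the height of the next. The function $h$ forces the first tooth to have height $A$.

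A centred kink passes the height on unchanged, whereas a kink slightly off centre damps it. The flow centres the kinks one at a time. In effect, each move trades a tooth of height almost 0 for one of height $A$. This lowers the loss, because $|A-1|<1$. Eventually almost all teeth have height $A$.

### 3.1 Reduction to splines

Let $\Lambda=4n+8$. The map $z(x)=-3+\Lambda x/(1+x)$ is a bijection from $[0,1]$ to $[-3,2n+1]$. We identify a function $U$ of $z$ with the function

$$x\mapsto(1+x)\,U(z(x))/\Lambda .$$

For $\beta\in[0,1]$, the neuron with parameters $\pm(1-\beta,-\beta)\in\mathbb S_1$ then becomes the hinge $(z+3-\Lambda\beta)^\pm$. On $[0,1]$, every other neuron in $\mathbb S_1$ is zero or a convex combination of the neurons $x$ and $1$, which belong to this family.

Let $D\subset[-3,2n+1]$ be a finite set containing both endpoints, with weights $w:D\to[1,\infty)$. Give each point $x$ with $z(x)\in D$ the mass $w(z(x))\Lambda^2/(1+x)^2$. The inner product of $L^2(\rho)$ becomes

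$$\langle U,W\rangle=\sum_{z\in D}w(z)U(z)W(z).$$

Let $\mathcal S$ be the space of continuous piecewise linear functions on $\mathbb R$ that have kinks only in $D$ and vanish outside $[-3,2n+1]$. Each $U\in\mathcal S$ equals $\sum_{y\in D}\Delta U(y)(\cdot-y)^+$, so it is a finite network of cost $\|\Delta U\|_1$.

**Lemma 3.3.** *Let $P,U\in\mathcal S$ with $|P|\le1$, and let $r=\Delta P/w$ on $D$. Then $r\in\mathcal C$. If $P=\operatorname{sgn}\Delta U$ wherever $\Delta U\neq0$, then $\langle r,U\rangle=\|\Delta U\|_1$ and $U\in\mathcal N(r)$.*

*Proof.* Since $P$ has compact support, for both signs and all $y\in\mathbb R$ we have

$$\langle r,(\cdot-y)^\pm\rangle=\sum_z\Delta P(z)(z-y)^\pm=P(y).$$

Thus $r\in\mathcal C$ and $\langle r,U\rangle=\sum_yP(y)\Delta U(y)$. Under the sign condition this equals $\|\Delta U\|_1$, which by (2.1) bounds $\langle r',U\rangle$ for every $r'\in\mathcal C$. $\square$

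### 3.2 The data and the intermediate networks

Choose $q\in(A-1,1)$ and then $\ell\in\mathbb N$ such that

$$A(1+q^\ell)<1+q.\tag{3.1}$$

Define $\gamma\in(0,1)$ by $q=(1-\gamma)/(1+\gamma)$. The set $D$ consists of the following points.

- The *heavy* points $-3,-2,-1$ and $0,2,4,\dots,2n$ and $2n+1$. Each has weight $M\ge1$.
- The *light* points $c_i=2i-1$ for $1\le i\le n$. Here $w(c_i)=1$ for $i<n$ and $w(c_n)=2$.
- The *light* points $c_i'=c_i-\gamma$ for $2\le i\le n$. Each has weight $(1-\gamma)^{-2}$.

Let $h(z)=-A(1-|z+1|)^+$. Its kinks at $-2,-1,0$ are $-A,2A,-A$, so its cost is $4A\le8$. For $1\le i\le n$, define $\psi_i\in\mathcal S$ by

$$\psi_i(c_i)=(-1)^{i+1},\qquad\psi_i(c'_{i+1})=(-1)^i(1-\gamma)\quad\text{if }i<n,$$

and $\psi_i=0$ on the rest of $D$. The $\psi_i$ are orthogonal and $\|\psi_i\|^2=2$. Their sum is the sawtooth on $[0,2n]$ with slopes $\pm1$, which has cost $2n+2$.

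The flow will pass close to the networks

$$U^k=h+\sum_{i=1}^ns_i^k\psi_i,\qquad s_i^0=0,\qquad s^k_i=Aq^{(i-k)^+}\quad(1\le k\le m).$$

Let $k\ge1$ and put $s_0^k=A$. Comparing values on $D$ shows that on $[2i-2,2i]$

$$U^k(z)=(-1)^{i+1}\min\{s^k_{i-1}(z-2i+2),\ s^k_i(2i-z)\}.$$

Indeed, the apex of this tent is $c_i$ for $i\le k$, and it is $c_i'$ for $i>k$ because $1-\gamma=q(1+\gamma)$. The slopes match at $0,2,\dots,2n-2$. The kinks of $U^k$ for $k\ge1$ are therefore as follows.

| position | $-2$ | $-1$ | $c_i$ with $i\le k$ | $c_i'$ with $i>k$ | $2n$ |
|---|---|---|---|---|---|
| sign of $\Delta U^k$ | $-1$ | $+1$ | $(-1)^i$ | $(-1)^i$ | $(-1)^{n+1}$ |

Each kink at $c_1,\dots,c_k$ has size $2A$, so $\|\Delta U^m\|_1>2Am$.

### 3.3 Switching times

Let $\eta>0$ be small. Constants in $O(\eta)$ may depend on $A,q,m,n$, but not on $M$. Put

$$t_0=0,\qquad t_1=1,\qquad t_{k+1}=t_k+\eta^k\quad(1\le k\le m),$$

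and let $T=t_{m+1}$ and $t_i=T$ for $i>m+1$. Set $s_i(t)=s_i^k$ on $[t_k,t_{k+1})$.

The target is $f=h+g$ with $g=\sum_ig_i\psi_i$, where the numbers $g_i$ are chosen below. Define

$$R_i(t)=g_it-\int_0^ts_i(t')\,dt'.$$

On $[1,T]$, let $X_{n+1}=0$ and

$$X_i=2(R_i-1)+X_{i+1}^+-qX_{i+1}^-\qquad(1\le i\le n).\tag{3.2}$$

The sign of $X_i$ will decide whether tooth $i$ has its kink at $c_i$ or at $c_i'$.

**Lemma 3.4.** *For small $\eta$ there are $g_i=1+O(\eta)$ such that $R_i=1+O(\eta)$ and $X_i=O(\eta)$ on $[1,T]$, and*

$$X_i\le0\ \text{ on }[1,t_i],\qquad X_i\ge0\ \text{ on }[t_i,T].\tag{3.3}$$

*Proof.* The function $X_{i+1}$ depends only on $g_{i+1},\dots,g_n$. We can thus determine $g_n,\dots,g_1$ in turn from the linear equations $X_i(t_i)=0$. Since $T-1=O(\eta)$ and $s_i=0$ before time 1, downward induction gives the three estimates.

We prove (3.3) by downward induction as well. Assume it for all $j>i$, and let $t\in(t_k,t_{k+1})$ with $1\le k\le m$. For $i<j\le n$ we have $X_j\ge0$ if $j\le k$, and $X_j\le0$ if $j>k$. In both cases $X_j^+-qX_j^-=(s_j^k/s^k_{j-1})X_j$. Unrolling (3.2) and differentiating gives

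$$\tfrac12\,\partial_tX_i=\sum_{j=i}^n\frac{s_j^k}{s_i^k}\,(g_j-s_j^k).$$

This is bounded uniformly in $\eta$. If $k\le i$, then up to $O(\eta)$ it equals

$$\sum_{j=i}^nq^{j-i}(1-Aq^{j-k})=\frac{1-q^{n-i+1}}{1-q^2}\Big(1+q-A\big(q^{i-k}+q^{n-k+1}\big)\Big).$$

The right-hand side is positive by (3.1), since $q^{i-k}\le1$ and $n-k+1\ge\ell$.

Hence $X_i$ increases on $[1,t_{i+1}]$ at a rate of at least some $c>0$ that does not depend on $\eta$. As $X_i(t_i)=0$, this proves (3.3) up to time $t_{i+1}$, which settles the case $i\ge m$. For $i<m$ we have $X_i(t_{i+1})\ge c\eta^i$ and $T-t_{i+1}=O(\eta^{i+1})$. So $X_i$ stays positive on $[t_{i+1},T]$ when $\eta$ is small. $\square$

### 3.4 The subgradient

For $t\in[1,T]$, define $P_t\in\mathcal S$ by $P_t(-2)=-1$, $P_t(-1)=1$, $P_t(0)=X_1-1$ and

$$(-1)^iP_t(c_i')=1-\gamma X_i^+,\qquad(-1)^iP_t(c_i)=1-\frac{\gamma X_i^-}{1+\gamma},\qquad(-1)^iP_t(2i)=1+X_i-w(c_i)R_i .$$

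Let $P_0\in\mathcal S$ take the values $-1,1,-1$ at $-2,-1,0$, vanish at the other heavy points, and be affine between consecutive heavy points. For $t\in[0,1]$, put $P_t=(1-t)P_0+tP_1$. The curve $t\mapsto P_t$ is Lipschitz and does not depend on $M$.

**Lemma 3.5.** *For small $\eta$ and all $t\in[0,T]$:*

1. *$|P_t|\le1$;*
2. *if $t\in[t_k,t_{k+1})$, then $P_t=\operatorname{sgn}\Delta U^k$ at every kink of $U^k$;*
3. *$\Delta P_t(z)=w(z)\sum_iR_i(t)\psi_i(z)$ at every light point $z$.*

*Proof.* First let $t\ge1$. By Lemma 3.4 we have $X_1\ge0$, and $|P_t|\in[1-O(\eta),1]$ at $0$ and at all light points. For $1\le i<n$ we have $P_t(2i)=O(\eta)$. Finally, $X_n=2R_n-2$ gives $P_t(2n)=(-1)^{n+1}$. This proves 1.

For $t\in[t_k,t_{k+1})$, (3.3) gives $P_t(c_i)=(-1)^i$ if $i\le k$, and $P_t(c_i')=(-1)^i$ if $i>k$. Comparison with the table proves 2.

For 3, fix $i$, and put $Q=(-1)^iP_t$ and $Y=X_i^+-X_i^-/(1+\gamma)$. The slope of $Q$ on $[c_i,2i]$ is

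$$Q(2i)-Q(c_i)=X_i+\frac{\gamma X_i^-}{1+\gamma}-w(c_i)R_i=Y-w(c_i)R_i .$$

Immediately to the left of $c_i$ the slope is $Y$. For $i\ge2$ this is the quotient $(Q(c_i)-Q(c_i'))/\gamma$, and for $i=1$ it is $Q(c_1)-Q(0)=X_1$. Hence $\Delta Q(c_i)=-w(c_i)R_i$, which is 3 at $c_i$.

For $i\ge2$, (3.2) gives

$$Q(2i-2)=-(1+X_{i-1}-R_{i-1})=1-R_{i-1}-X_i^++qX_i^- .$$

Thus $Q(c_i')-Q(2i-2)=R_{i-1}+(1-\gamma)Y$. The interval $[2i-2,c_i']$ has length $1-\gamma$, so $\Delta Q(c_i')=-R_{i-1}/(1-\gamma)$. This is 3 at $c_i'$.

Now let $t<1$. Statement 1 follows by convexity. Since $X_1(1)=0$, both $P_0$ and $P_1$ take the values $-1,1,-1$ at the kinks of $U^0=h$, which gives 2. Statement 3 holds because $P_0$ has no kinks at light points and $R_i(t)=tR_i(1)$. $\square$

*Proof of Proposition 3.2.* Fix $\eta$ so small that Lemmas 3.4 and 3.5 hold, $\|\Delta g\|_1\le2n+3$, $\|g\|^2=2\sum_ig_i^2\le2n+1$, and $2\sum_iR_i^2\le2n+\frac12$ on $[1,T]$. We then let $M\to\infty$.

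Put $\tilde r_t=\Delta P_t/w$, and $\tilde u_t=U^k$ on $[t_k,t_{k+1})$. By Lemmas 3.3 and 3.5, $\tilde r_t\in\mathcal C$ and $\tilde u_t\in\mathcal N(\tilde r_t)$. At the light points, $\tilde r_0=0$ and

$$\partial_t\tilde r_t=\sum_i(g_i-s_i(t))\psi_i=f-\tilde u_t .$$

At the heavy points, $f-\tilde u_t=0$, while $\tilde r_t$ and $\partial_t\tilde r_t$ are $O(1/M)$. A function of that size on the heavy points has norm $O(M^{-1/2})$. Lemma 2.3 yields

$$\sup_{t\le T}\|r_t-\tilde r_t\|=O(M^{-1/2}).$$

In particular, $\|r_t\|^2\le2n+1$ on $[1,T]$ for large $M$. It also follows that

$$\bar U:=\frac1{T-t_m}\int_{t_m}^TK\mu_t\,dt=f-\frac{r_T-r_{t_m}}{T-t_m}$$

satisfies $\|\bar U-U^m\|=O(M^{-1/2})$. Since $w\ge1$, we get $\bar U\to U^m$ pointwise on $D$. By (2.1) and Lemma 3.3,

$$\sup_{t\in[t_m,T]}J(\mu_t)\ \ge\ \langle\tilde r_{t_m},\bar U\rangle=\sum_{z\in D}\Delta P_{t_m}(z)\,\bar U(z)\ \longrightarrow\ \|\Delta U^m\|_1>2Am.\qquad\square$$

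## 4 Measurement noise

We now run the flow on data $f^\delta$ with $\|f^\delta-f\|\le\delta$, where $f=K\mu^\dagger$ and $\delta>0$. We denote this flow by $\nu_t$, and $r_t,v_t,G_t$ refer to it.

Heeringa et al. (2023) show that the Bregman distance to $\mu^\dagger$ decreases while the residual exceeds $\delta$. This motivates the discrepancy principle, which for a parameter $\tau\ge1$ stops at

$$t^*=\inf\{t\ge0:\|f^\delta-K\nu_t\|\le\tau\delta\}.$$

The next theorem shows that this rule can stop exactly when the norm overshoots.

**Theorem 4.1** (Measurement noise). *If $\tau>1$, then $t^*<\infty$ and*

$$J(\nu_t)\le\frac{2\tau}{\tau-1}\,J(\mu^\dagger)\qquad\text{for all }t\le t^*.$$

*In the ReLU setting with $d=1$, the supremum of $J(\nu_{t^*})/J(\mu^\dagger)$ equals $2\tau/(\tau-1)$ for $\tau>1$, and it is infinite for $\tau=1$.*

To identify the returned network, we show that the flow cannot move without lowering the loss.

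**Lemma 4.2.** *If $s<t$ and $\|v_s\|=\|v_t\|$, then $K\nu_s=K\nu_t$ and $J(\nu_s)=J(\nu_t)$.*

*Proof.* The norm of $v$ is constant on $[s,t]$. By (2.6) and (2.4),

$$\int_s^t\|v_{t'}-v_s\|^2dt'=2(G_t-G_s)-2\langle v_s,r_t-r_s\rangle\le0 .$$

So $r_t=r_s+(t-s)v_s$. Since $v_s\perp K\nu_s$, we get $\langle r_t,K\nu_s\rangle=J(\nu_s)$, and hence $K\nu_s\in\mathcal N(r_t)$. This function is as close to $f^\delta$ as the projection $K\nu_t$, so the two coincide. Then (2.2) gives $J(\nu_t)=J(\nu_s)$. $\square$

*Proof of Theorem 4.1.* For finite $t\le t^*$ we have $\|v_s\|>\tau\delta$ on $[0,t)$, so $\delta\|r_t\|\le G_t/\tau$ by (2.6). Now (2.5) gives $G_t\le\frac\tau{\tau-1}J(\mu^\dagger)$, and (2.6) gives the bound. Since $G_t\ge t\tau^2\delta^2$, the time $t^*$ is finite.

For the lower bound, take $\rho,h,g,t$ from Proposition 3.2 and set $f^\delta=h+g$. By (2.3) and (2.1),

$$2Am<J(\nu_t)\le2n+11+\sqrt{2n+1}\,\|v_t\|.$$

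Put $\zeta=(2Am-2n-11)/(2n+1)$. Then $\zeta\to A-1$ as $m\to\infty$. For large $m$ we thus have $\zeta\in(0,1)$ and $\|v_t\|\ge\zeta\|g\|$. Choose

$$\delta=\|v_t\|/\tau,\qquad f=h+(1-\zeta/\tau)\,g .$$

Then $\|f^\delta-f\|\le\delta$ and $J(\mu^\dagger)\le8+(1-\zeta/\tau)(2n+3)$.

By construction $t^*\le t$. Right continuity and monotonicity give $\|v_{t^*}\|=\|v_t\|$, so Lemma 4.2 yields $J(\nu_{t^*})>2Am$. Letting $m\to\infty$, we see that the supremum is at least

$$\frac{A}{1-(A-1)/\tau}.$$

Letting $A\to2$ proves both claims. $\square$

## 5 Biased sampling and parameter space discretisation

The example of Section 3 was tuned carefully. This section shows that its behaviour nevertheless persists for all nearby data distributions and all fine parameter grids.

**Theorem 5.1** (Stability of the example). *Let $1<\kappa<2$, and let $\rho$ and $f=K\mu^\star$ be as in Theorem 3.1. There is an $\varepsilon>0$ with the following property. Let $\rho^\varepsilon$ be a probability measure on $[0,1]$ with $W_1(\rho,\rho^\varepsilon)\le\varepsilon$. Let $\Omega'\subseteq\mathbb S_1$ be closed, contain $\operatorname{supp}\mu^\star$, and be $\varepsilon$-dense in the $\ell^1$ distance. Then the flow $\nu_t$ and the optimum $\nu^\dagger$ for $(f,\rho^\varepsilon,\Omega')$ satisfy*

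$$\sup_tJ(\nu_t)>\kappa J(\nu^\dagger).$$

In particular, $\rho^\varepsilon$ may have a smooth positive density, or be the empirical measure of a large sample from such a density. The set $\Omega'$ may be finite or all of $\mathbb S_1$.

To prove this, take an optimal coupling of $\rho$ and $\rho^\varepsilon$, with coordinates $(x,x')$. Both $L^2$ spaces embed isometrically in the $L^2$ space of the coupling. We mark objects of the perturbed problem with a prime, and put $J^\star=J(\mu^\star)$ and $\eta=\varepsilon+\sqrt\varepsilon$.

**Lemma 5.2.** *We have $\|f-f'\|\le\eta J^\star$ and $\|r_t-r_t'\|\le\sqrt{6\eta}\,J^\star t$. For $r\in\mathcal C$ and $r'\in\mathcal C'$,*

$$\langle r,K'\nu\rangle\le(1+\eta\|r\|)J(\nu),\qquad\langle r',K\mu\rangle\le(1+\eta\|r'\|)J(\mu).\tag{5.1}$$

*Proof.* Since $|x-x'|\le1$, we have $\|x-x'\|\le\sqrt\varepsilon$. On $[0,1]\times\mathbb S_1$ the neurons are bounded by 1, and they are 1-Lipschitz in $x$ and in $(a,b)$. Every neuron of one problem is therefore within distance $\eta$ of a neuron of the other. This gives (5.1). Applied to the neurons of $\mu^\star$, the same facts give $\|f-f'\|\le\eta J^\star$ and $\|f\|,\|f'\|\le J^\star$.

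It follows that $\|r_t\|,\|r_t'\|\le J^\star t$. Theorem 3.1 gives $J(\mu_t),J(\nu_t)\le2J^\star$. Using (2.2) and (5.1),

$$\begin{aligned}\tfrac12\partial_t\|r_t-r_t'\|^2&=\langle r_t-r_t',f-f'\rangle+\big(\langle r_t',K\mu_t\rangle-J(\mu_t)\big)+\big(\langle r_t,K'\nu_t\rangle-J(\nu_t)\big)\\&\le6\eta(J^\star)^2t .\end{aligned}$$

Integration completes the proof. $\square$

*Proof of Theorem 5.1.* Take $s$ with $\langle r_s,f-v_s\rangle=J(\mu_s)>\kappa J^\star$. As $v_s$ is the right derivative of $r$, there is a $t>s$ with

$$\Big\langle r_s,\ f-\frac{r_t-r_s}{t-s}\Big\rangle>\kappa J^\star .$$

Averaging (5.1) over $[s,t]$ gives

$$(1+\eta\|r_s\|)\sup_{t'}J(\nu_{t'})\ge\Big\langle r_s,\ f'-\frac{r'_t-r'_s}{t-s}\Big\rangle .$$

By Lemma 5.2 the two inner products differ by $O(\sqrt\eta)$, uniformly in $\rho^\varepsilon$ and $\Omega'$. For small $\varepsilon$ we obtain $\sup_{t'}J(\nu_{t'})>\kappa J^\star\ge\kappa J(\nu^\dagger)$. $\square$

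## 6 Time discretisation

The example of Section 3 uses many time scales, and $k$ Bregman iterations can resolve only a limited number of them. This section determines the effect on the constant.

Let $\kappa_k^{\rm var}$ be the supremum of $J(\mu_k)/J(\mu^\dagger)$ over all problems of Section 1.3 with $\mu^\dagger\neq0$ and all step sizes. Let $\kappa_k$ be the same supremum with $\lambda_1=\dots=\lambda_k$.

**Theorem 6.1** (Bregman iterations). *For $k\ge3$,*

$$\kappa_k^{\rm var}=1+\cos^k\frac\pi k,\qquad\qquad\kappa_k=2-\frac{\pi^2}{\ln k}+O\Big(\frac1{\ln^2k}\Big).$$

*Both lower bounds hold in the ReLU setting with $d=k+1$, a Gaussian $\rho$ of rank at most three, and a linear target.*

### 6.1 Upper bounds

Taking $(s,t)=(i,i-1)$ in (2.4) gives $\lambda_i\|v_i\|^2\le G_i-G_{i-1}$. We sum this over $i$ and use (2.4) with $(s,t)=(j,l)$ to obtain

$$\sum_{i=j+1}^l\lambda_i\langle v_j-v_i,v_i\rangle\ge0\qquad(1\le j<l).\tag{6.1}$$

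We also obtain $\sum_{i\le k}\lambda_i\|v_i\|^2\le G_k\le J(\mu^\dagger)$. By (2.3), for any $c\ge0$,

$$-\sum_{i=1}^k\lambda_i\langle v_i,v_k\rangle\le c\sum_{i=1}^k\lambda_i\|v_i\|^2\quad\Longrightarrow\quad J(\mu_k)\le(1+c)J(\mu^\dagger).\tag{6.2}$$

If $v_k=0$ we can take $c=0$, so we assume $v_k\ne0$.

**Proposition 6.2.** *We have $\kappa_k^{\rm var}\le1+\cos^k(\pi/k)$.*

*Proof.* By (6.1), $\langle v_i,v_{i+1}\rangle\ge\|v_{i+1}\|^2$. So $v_1,\dots,v_k$ are nonzero, the angle $\theta_i$ between $v_i$ and $v_{i+1}$ is acute, and $\|v_{i+1}\|\le\|v_i\|\cos\theta_i$.

Suppose $\langle v_j,v_k\rangle<0$, and let $\varphi$ be the acute angle between $v_k$ and $-v_j$. The triangle inequality for angles gives $\varphi+\sum_{i=j}^{k-1}\theta_i\ge\pi$. Pad this list with zeros to $k$ angles. Since $\ln\cos$ is concave and decreasing on $[0,\pi/2)$,

$$-\langle v_j,v_k\rangle\le\|v_j\|^2\cos\varphi\prod_{i=j}^{k-1}\cos\theta_i\le\|v_j\|^2\cos^k\frac\pi k .$$

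The claim follows from (6.2). $\square$

**Proposition 6.3.** *We have*

$$\kappa_k\le1+\max_{\pi/2\le\theta\le\pi}\frac{-\cos\theta}{\sqrt{1+2\theta^2/\ln k}}\le2-\frac{\pi^2}{\ln k}+O\Big(\frac1{\ln^2k}\Big).$$

*Proof.* For $1\le m\le k$, average over the last $m$ steps:

$$\bar v_m=\frac1m\sum_{i=k-m+1}^kv_i,\qquad e_m=\frac1m\sum_{i=k-m+1}^k\|v_i\|^2,\qquad\Phi_m=2e_m-\|\bar v_m\|^2 .$$

Let $m<k$ and $v=v_{k-m}$, and put $d_m=\bar v_{m+1}-\bar v_m=(v-\bar v_m)/(m+1)$. By (6.1) and Jensen's inequality,

$$\langle v,\bar v_m\rangle\ge e_m\ge\|\bar v_m\|^2 .$$

We use this in two ways. First, $\langle d_m,\bar v_m\rangle\ge0$, so the norm does not decrease along the polygon $\bar v_1,\dots,\bar v_k$. The polygon starts at $v_k$ and thus avoids the open ball of radius $\|v_k\|$. Projection onto the closed ball does not increase length. If $\theta$ is the angle between $v_k$ and $\bar v_k$, it follows that

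$$\theta\,\|v_k\|\le\sum_{m=1}^{k-1}\|d_m\|.$$

Second, $e_{m+1}-e_m=(\|v\|^2-e_m)/(m+1)\ge\langle v,d_m\rangle$. Therefore

$$\Phi_{m+1}-\Phi_m\ge2\langle v-\bar v_m,d_m\rangle-\|d_m\|^2=(2m+1)\|d_m\|^2 .$$

We have $\Phi_1=\|v_k\|^2$ and $\frac1{2m+1}\le\frac12\ln\frac{m+1}m$. The Cauchy–Schwarz inequality now gives

$$\theta^2\|v_k\|^2\le\frac{\ln k}2\big(2e_k-\|\bar v_k\|^2-\|v_k\|^2\big).$$

Rearranging and applying the inequality of arithmetic and geometric means,

$$e_k\ge\|\bar v_k\|\,\|v_k\|\sqrt{1+2\theta^2/\ln k}.$$

Since $-\langle\bar v_k,v_k\rangle=-\|\bar v_k\|\|v_k\|\cos\theta$, (6.2) yields the first bound.

For the second, write $\theta=\pi-x$ with $0\le x<\pi/2$. We use $\ln\cos x\le-x^2/2$ and $\frac12\ln(1+2y)\ge y-y^2$ for $y\ge0$. The logarithm of the quotient is then at most

$$-\frac{x^2}2-\frac{(\pi-x)^2}{\ln k}+\frac{\pi^4}{\ln^2k}\le-\frac{\pi^2}{\ln k}+\frac{2\pi^2+\pi^4}{\ln^2k}.\qquad\square$$

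**Remark.** Both propositions hold for Bregman iterations with a quadratic loss and any convex $J\ge0$ with $J(0)=0$, such as the total variation. One defines $G_j=J(\mu_j)+\langle r_j,v_j\rangle$. Then (2.4) and $G_k\le J(\mu^\dagger)$ are subgradient inequalities, and the proofs are unchanged.

### 6.2 Lower bounds

We first show that every planar sequence satisfying (6.1) strictly can be realised, up to a small error, by the residuals of a ReLU problem.

**Lemma 6.4.** *Let $\lambda_1,\dots,\lambda_k>0$, $y_1,\dots,y_k\in\mathbb R^2$ and $B>0$ satisfy*

$$\sum_{i=j+1}^l\lambda_i\,(y_j-y_i)\cdot y_i>0\qquad(1\le j<l\le k),\tag{6.3}$$

$$\sum_{i=1}^l\lambda_i\,(y_j-y_i)\cdot y_i<B\qquad(1\le j,l\le k).\tag{6.4}$$

*With these step sizes, the supremum of $J(\mu_k)/J(\mu^\dagger)$ over the ReLU problems named in Theorem 6.1 is at least*

$$1-\frac{\sum_i\lambda_i\,y_i\cdot y_k}{B+\sum_i\lambda_i|y_i|^2}.\tag{6.5}$$

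*Proof.* Let $\eta,H>0$. Put $\beta_1=|y_1|^2+\eta+B/\lambda_1$, and $\beta_i=|y_i|^2+\eta$ for $i\ge2$. In $\mathbb R\times\mathbb R^2$, define

$$f=(H,0),\qquad v_i=(\beta_i/H,\ y_i),\qquad u_i=f-v_i,\qquad r_l=\sum_{i\le l}\lambda_iv_i .$$

As $H\to\infty$,

$$r_l\cdot u_j\ \longrightarrow\ B+\sum_{i\le l}\lambda_i\big(\eta-(y_j-y_i)\cdot y_i\big).$$

This limit is positive by (6.4). Condition (6.3) with $l=j+1$ shows that $|y_i|$ decreases, so the summands with $i\le j$ are positive. For small $\eta$, (6.3) also shows that the summands with $j<i\le l$ have a negative sum. The limit is therefore strictly largest at $l=j$.

For small $\eta$ and then large $H$, we conclude that

$$0<r_l\cdot u_j\le c_j:=r_j\cdot u_j\qquad(1\le j,l\le k).$$

The same inequalities hold for $u_{k+1}:=f$ and $c_{k+1}:=r_k\cdot f$. The ratio $c_k/c_{k+1}=1-(r_k\cdot v_k)/c_{k+1}$ tends to (6.5) as $H\to\infty$ and then $\eta\to0$. Scaling all the vectors by a common factor preserves this ratio, so we may assume $|r_l|\le1$ for all $l$.

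Let $\xi$ be a standard Gaussian vector in $\mathbb R^3$. Let $\rho$ be the law of $x\in\mathbb R^{k+1}$ with coordinates $x_j=2\,\xi\cdot u_j/c_j$. The map $u\mapsto\xi\cdot u$ identifies the span of the $u_j$ isometrically with the linear functions in $L^2(\rho)$. This span contains $f$ and all $v_i$ and $r_l$.

Let $(a,b)\in\mathbb S_{k+1}$ and $u=\sum_j2a_ju_j/c_j$, so that $a^\top x=\xi\cdot u$. If $u=0$, then $L_\rho r_l(a,b)=0$. Otherwise, Gaussian integration by parts gives

$$L_\rho r_l(a,b)=(r_l\cdot u)\,\mathbb P(\xi\cdot u+b>0).$$

The probability differs from $\frac12$ by at most $|b|/|u|$. Hence

$$|L_\rho r_l(a,b)|\le\tfrac12|r_l\cdot u|+|r_l||b|\le\|a\|_1+|b|=1,$$

and so $r_l\in\mathcal C$.

The network $\frac{c_j}2(\sigma(x_j)-\sigma(-x_j))$ represents $u_j$ at cost $c_j$. For $j\le k$ it satisfies (2.2), so it is a $j$-th Bregman iterate. For $j=k+1$ it represents $f$. Thus $J(\mu_k)=c_k$ and $J(\mu^\dagger)\le c_{k+1}$. $\square$

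In the remaining proofs we identify $\mathbb R^2$ with $\mathbb C$ and write $\mathrm i$ for the imaginary unit.

**Proposition 6.5.** *We have $\kappa^{\rm var}_k\ge1+\cos^k(\pi/k)$.*

*Proof.* Let $\vartheta\in(0,1)$ and choose

$$y_j=\big(\vartheta\cos(\pi/k)\,e^{\mathrm i\pi/k}\big)^{j-1},\qquad\lambda_j=\epsilon^{j-1},\qquad B=\sqrt\epsilon .$$

We have $(y_j-y_{j+1})\cdot y_{j+1}=\vartheta(1-\vartheta)\cos^2(\pi/k)|y_j|^2>0$. For small $\epsilon$ this term dominates the sum in (6.3). In (6.4), the first summand is at most 0 and the others are $O(\epsilon)$. So Lemma 6.4 applies.

As $\epsilon\to0$, (6.5) tends to $1-y_1\cdot y_k=1+\vartheta^{k-1}\cos^k(\pi/k)$. Now let $\vartheta\to1$. $\square$

For constant steps we use a logarithmic spiral that makes half a turn.

**Proposition 6.6.** *We have $\kappa_k\ge2-\pi^2/\ln k-O(\ln^{-2}k)$.*

*Proof.* We may assume that $k$ is large. Let $\omega=\pi/\ln k$, and let $\alpha$ be the smaller root of $\alpha=\alpha^2+\omega^2$. Then $\alpha=\omega^2+O(\omega^4)$. Choose

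$$\lambda_i=1,\qquad y_{k+1-m}=z_m:=m^{\alpha+\mathrm i\omega}\quad(1\le m\le k),\qquad B=\alpha k^{1+2\alpha}.$$

*Condition (6.3).* We must show that $\sum_{m=L}^{N-1}(z_N-z_m)\cdot z_m>0$ for $1\le L<N\le k$. Let $x_m=\ln(N/m)$. The bounds $\cos s\ge1-s^2/2$ and $e^{-s}\le1-s+s^2/2$ for $s\ge0$ give

$$(z_N-z_m)\cdot z_m=(Nm)^\alpha\big(\cos\omega x_m-e^{-\alpha x_m}\big)\ge\frac\alpha2(Nm)^\alpha(2x_m-x_m^2).$$

The factor $2x_m-x_m^2$ is negative for $m<m_0:=N/e^2$ and nonnegative for $m_0\le m\le N$. We may therefore replace $m^\alpha$ by $m_0^\alpha$ in this lower bound. It remains to prove that $\sum_{m=L}^{N-1}(2x_m-x_m^2)>0$.

If $L\ge m_0$, all terms are nonnegative and the last one is positive. Otherwise the sum is at least

$$S_N:=\sum_{m=1}^N(2x_m-x_m^2).$$

Let $s=\ln(1+1/N)\le1/N$. Since $\sum_{m\le N}x_m=\ln(N^N/N!)\le N-1$,

$$S_{N+1}-S_N=s\Big(2N-2\sum_{m\le N}x_m-Ns\Big)\ge s>0 .$$

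As $S_1=0$, we get $S_N>0$ for all $N\ge2$.

*Condition (6.4).* The sum in question is at most

$$\sum_{m=1}^km^\alpha(k^\alpha-m^\alpha)\le k^\alpha\Big(k^{1+\alpha}-\frac{k^{1+\alpha}}{1+\alpha}\Big)<B .$$

*The value of (6.5).* The denominator is at most $(1+\alpha)k^{1+2\alpha}$. The function $x\mapsto x^{\alpha+\mathrm i\omega}$ has total variation at most $|\alpha+\mathrm i\omega|k^\alpha\ln k=O(1)$ on $[1,k]$, so its sum and its integral differ by $O(1)$. Using $y_k=1$, $k^{\mathrm i\omega}=-1$ and $(1+\alpha)^2+\omega^2=1+3\alpha$, we find

$$-\sum_iy_i\cdot y_k=-\operatorname{Re}\frac{k^{1+\alpha+\mathrm i\omega}}{1+\alpha+\mathrm i\omega}+O(1)=\frac{(1+\alpha)\,k^{1+\alpha}}{1+3\alpha}+O(1).$$

Lemma 6.4 now gives

$$\kappa_k\ge1+\frac{k^{-\alpha}}{1+3\alpha}-O\Big(\frac1k\Big)=2-\frac{\pi^2}{\ln k}+O\Big(\frac1{\ln^2k}\Big).\qquad\square$$

Together, Propositions 6.2, 6.3, 6.5 and 6.6 prove Theorem 6.1.

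## 7 Discussion

We have shown that the approximation factor 5 can be lowered to 2 and no further. The obstruction is already present for ReLU networks with one input, and it is stable under sampling and under discretisation of the parameters. A falling loss and a falling Bregman distance are thus compatible with a network that has almost twice the Barron norm of an exact fit.

The overshoot is transient. By Theorem 3.1, the time average of the norm never exceeds the optimum. By Theorem 6.1, reaching the factor $2-\epsilon$ with a constant step size requires $\exp((\pi^2+o(1))/\epsilon)$ iterations, and that many suffice in the worst case. Theorem 4.1 shows that a standard stopping rule can still return the overshooting network.

Two questions remain open. The distributions in Sections 3 to 5 are far from uniform, and we do not know the optimal constant for the uniform distribution on an interval. The examples in Section 6 use input dimension $k+1$ and the $\ell^1$ norm on the inner weights, and we do not know whether the term $\pi^2/\ln k$ is also sharp in the ReLU setting with fixed dimension.

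## References

Benning, M., & Burger, M. (2018). Modern regularization methods for inverse problems. *Acta Numerica, 27*.

Berthier, R., & Pillaud-Vivien, L. (2026). Incremental learning in mirror flows. arXiv:2606.23198.

Brezis, H. (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland.

Burger, M., Gilboa, G., Osher, S., & Xu, J. (2006). Nonlinear inverse scale space methods. *Communications in Mathematical Sciences, 4*.

Burger, M., Möller, M., Benning, M., & Osher, S. (2013). An adaptive inverse scale space method for compressed sensing. *Mathematics of Computation, 82*.

E, W., Ma, C., & Wu, L. (2022). The Barron space and the flow-induced function spaces for neural network models. *Constructive Approximation, 55*.

Frick, K., Lorenz, D. A., & Resmerita, E. (2011). Morozov's principle for the augmented Lagrangian method applied to linear inverse problems. *Multiscale Modeling & Simulation, 9*.

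Frick, K., & Scherzer, O. (2010). Regularization of ill-posed linear equations by the non-stationary augmented Lagrangian method. *Journal of Integral Equations and Applications, 22*.

Güler, O. (1991). On the convergence of the proximal point algorithm for convex minimization. *SIAM Journal on Control and Optimization, 29*.

Heeringa, T. J., Roith, T., Brune, C., & Burger, M. (2023). Learning a sparse representation of Barron functions with the inverse scale space flow. arXiv:2312.02671.

Jeong, Y., & Hong, Y. (2026). Silver rate is sharp for gradient descent. arXiv:2611.30100.

Manselli, P., & Pucci, C. (1991). Maximum length of steepest descent curves for quasi-convex functions. *Geometriae Dedicata, 38*.

Osher, S., Burger, M., Goldfarb, D., Xu, J., & Yin, W. (2005). An iterative regularization method for total variation-based image restoration. *Multiscale Modeling & Simulation, 4*.

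Pesme, S., & Flammarion, N. (2023). Saddle-to-saddle dynamics in diagonal linear networks. *Advances in Neural Information Processing Systems, 36*.

Rockafellar, R. T. (1976). Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Mathematics of Operations Research, 1*.

Savarese, P., Evron, I., Soudry, D., & Srebro, N. (2019). How do infinite width bounded norm networks look in function space? *Conference on Learning Theory*.

Taylor, A. B., Hendrickx, J. M., & Glineur, F. (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming, 161*.
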